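# Reducing weak concave–convex quadratic bilevel programming problems with linear constraints to one disjoint bilinear program without penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Zhang, Zhang and Lu reduced the weak (pessimistic) linear bilevel programming problem, under compactness assumptions, to two disjoint bilinear programs without penalty parameters. They left nonlinear problems for further study. We treat linearly constrained problems with quadratic objectives, assuming only that the follower's objective is convex in his variable and that the leader's objective is concave along the kernel of the follower's Hessian. Such a problem may have no solution even when its feasible sets are compact. We reduce it to one disjoint bilinear program with linearly many variables and constraints, whose coefficients are, up to sign, 0, 1, 2 or entries of the data. This program decides infeasibility, unboundedness and attainment. When the infimum is finite, any optimal solution gives its value, together with a pessimistic solution or, if none exists, a minimizing segment. We also show that, among families with rational polynomial objectives in a sense made precise below, no larger class can be reduced to rational bilinear programs. A principal-agent problem illustrates the results.

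**Keywords:** Bilevel programming; Pessimistic solution; Bilinear programming; Complementarity constraints; Principal-agent

**MSC:** 90C26; 90C20; 90C33

## 1. Introduction

In a weak, or pessimistic, bilevel problem, the leader evaluates each decision by the worst of the follower's optimal responses [20]. The model has three nested optimization problems, so it is natural to look for an equivalent problem with one level. Disjoint bilinear programs are an attractive target, because their constraints are linear and their variables split into two independent blocks.

For the weak linear bilevel programming (WLBP) problem, Aboussoror and Mansouri [1] and Zheng et al. [22] obtained disjoint bilinear programs that contain a penalty parameter. Zheng, Zhang, Zhang and Lu [23, Theorems 4.1 and 4.2] removed the parameter. Under compactness assumptions, their method solves two disjoint bilinear programs and one linear program.

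Several reformulations are known for nonlinear problems. Malyshev and Strekalovsky [13] reduced a quadratic-linear problem to a family of optimistic problems. Zeng [21] and Lampariello, Sagratella and Stein [12] obtained optimistic and complementarity-constrained formulations. Parra and Salas [17] showed that Zeng's formulation can destroy constraint qualifications, and gave an approximation scheme for lower semicontinuous value functions.

The closest recent result is that of Stein and Zemkoho [18], who derived a single-level problem from Wolfe duality. Their reformulation is a nonconvex quadratic program when the constraints are linear, the leader's objective is quadratic and concave in the follower's variable, and the follower has a fixed linear cost. Thus one parameter-free program is already known to suffice for the WLBP problem. In this approach a multiplier is multiplied by the follower's objective, so terms of degree three appear when that objective is quadratic or has costs depending on the leader. Such costs also make it possible for the infimum to be finite and unattained, which never happens in a bilinear program.

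Another route passes through complementarity constraints. Feasibility of a linear complementarity problem is expressed by a disjoint bilinear program [15], but the standard way to add an objective requires a penalty parameter [16]. Large constants of this kind are also used for linear bilevel problems [2,8]. For rational data they can be estimated from the encoding length.

This paper considers the weak quadratic bilevel programming (WQBP) problem with linear constraints, under the concavity–convexity assumption (C) of Section 2.2. It makes three contributions.

(i) The WQBP problem is reduced to one disjoint bilinear program with linearly many variables and constraints and no penalty parameter (Theorem 4.2). The data may be real. No compactness, solvability or semicontinuity is assumed, and the program itself decides whether a pessimistic solution exists. This extends the reduction of [23] to nonlinear problems.

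(ii) The main tool is a parameter-free reduction of linear programs with complementarity constraints, whose objective is bounded below, to disjoint bilinear programs (Theorem 4.1). Auxiliary variables are rewarded for producing a large weight, and the largest weight they can produce is proved to be an exact penalty.

(iii) The class is maximal among the families with rational polynomial objectives defined in Section 5. Every other such family contains a compact instance whose minimizing sequences all converge to an irrational point (Theorem 5.1).

These results concern exact reducibility, and we make no claim about numerical efficiency.

Section 2 states the problems. Section 3 transforms the WQBP problem into a problem with linear complementarity constraints, and Section 4 reduces the latter to a disjoint bilinear program. Section 5 determines the limits of the reduction, Section 6 gives a principal-agent example, and Section 7 concludes.

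## 2. Formulation and basic definitions

We write $\mathbf 1$ for the all-ones vector, $e_j$ for a unit vector, and $V(Z)$ for the vertex set of a polyhedron $Z$. The notation $a\perp b$ means $a_ib_i=0$ for every $i$. The 0–1 indicator vector of the support of $t$ is $\chi(t)$.

### 2.1 Bilinear programming problem

A disjoint bilinear programming problem has the form

$$\min_{\omega,u}\ \big[c_1^\top\omega+u^\top\mathbf B\omega+c_2^\top u\big]\quad\text{s.t. }\omega\in\Omega,\ u\in U,\tag{1}$$

where $\Omega$ and $U$ are polyhedra. Besides standard polyhedral theory and first-order optimality conditions, we use one classical result.

**Lemma 2.1** (Frank and Wolfe [5]; Eaves [3])**.** A quadratic function on a nonempty polyhedron either attains its infimum or is unbounded below on a half-line contained in the polyhedron.

### 2.2 WQBP problem

Let $x\in\mathbb R^n$, $y\in\mathbb R^m$, and

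$$F(x,y)=c^\top x+d_1^\top y+\tfrac12x^\top Rx+x^\top Sy+\tfrac12y^\top Gy,\qquad f(x,y)=(d_2+Qx)^\top y+\tfrac12y^\top Hy,$$

with $R,G,H$ symmetric. Let $X=\{x:Dx\le b_1\}$ and $Y(x)=\{y:Ax+By\le b_2\}$. These two systems have $l$ rows in total, including any sign constraints. The WQBP problem is

$$\varphi^*:=\inf_{x\in X}\varphi(x),\qquad \varphi(x):=\sup_{y\in\Psi(x)}F(x,y),\tag{2}$$

where $\Psi(x)$ is the solution set of

$$\min_y f(x,y)\quad\text{s.t. }y\in Y(x).\tag{3}$$

We put $\varphi(x)=+\infty$ if $\Psi(x)=\varnothing$, and call (2) infeasible if $\varphi^*=+\infty$.

**Definition 2.1.** A pair $(x,y)$ is a *worst-case pair* if $x\in X$, $y\in\Psi(x)$ and $F(x,y)=\varphi(x)$. It is a *pessimistic solution* if, in addition, $\varphi(x)=\varphi^*$.

Our only assumption is the following.

**(C)** $H$ is positive semidefinite, and $y^\top Gy\le0$ whenever $Hy=0$.

If $H$ is positive definite, $F$ may therefore be any quadratic function. The WLBP problem is the case in which $R,S,G,Q,H$ vanish. The reduction in [23] also requires two assumptions that we use only in Section 5:

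**(A1)** The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set.

**(A2)** $X$ is a nonempty polytope.

## 3. Duality transformation

Assumption (C) holds throughout this section. Consider the linear system

$$\begin{aligned}&Dx\le b_1,\qquad Ax+By+s=b_2,\qquad d_2+Qx+Hy+B^\top v=0,\\&d_1+S^\top x+Gy=H\eta+B^\top(w^+-w^-),\qquad s,v,w^+,w^-\ge0,\end{aligned}\tag{4}$$

together with the support conditions

$$s\perp v,\qquad s\perp w^+,\qquad \operatorname{supp}w^-\subseteq\operatorname{supp}v.\tag{5}$$

**Lemma 3.1.** A pair $(x,y)$ is a worst-case pair if and only if it extends to a solution of (4)–(5). Every $x\in X$ with $\varphi(x)<+\infty$ belongs to a worst-case pair.

**Proof.** Let $x\in X$. Since (3) is convex and linearly constrained, $y\in\Psi(x)$ if and only if the two equations in the first line of (4) hold with some $s,v\ge0$ satisfying $s\perp v$. Fix such $y,s,v$. For $y'\in Y(x)$ with slack vector $s'$, we have

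$$f(x,y')-f(x,y)=v^\top s'+\tfrac12(y'-y)^\top H(y'-y).$$

Both terms are nonnegative. This gives the familiar description (cf. [14])

$$\Psi(x)=\{y'\in Y(x):Hy'=Hy,\ s'\perp v\}.\tag{6}$$

By (C), $F(x,\cdot)$ is concave on this polyhedron. Hence $y$ maximizes it there if and only if $\nabla_yF(x,y)$ lies in the normal cone at $y$. That cone consists of the vectors $H\eta+B^\top w$, where $w_i$ is free if $v_i>0$, nonnegative if $s_i=v_i=0$, and zero if $s_i>0$. These are the remaining conditions in (4)–(5). The last assertion follows from (6) and Lemma 2.1. ∎

We now put (4) in standard form. Split the free variables into nonnegative parts, add slacks, and multiply the constant terms by a new coordinate $t_0=1$. System (4) becomes $t\in P$, where

$$K:=\{t\ge0:Et=0\},\qquad P:=\{t\in K:t_0=1\}.$$

The original variables are linear functions $x(t),y(t)$. On $P$ we have

$$F(x(t),y(t))=\Phi(t):=\tfrac12t^\top Ct$$

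with $C$ symmetric. Up to sign, each entry of $E$ and $C$ is 0, 1 or an entry of the data.

Let $\Sigma$ be the set of 0–1 vectors $\sigma$, indexed by the coordinates of $t$, such that $\sigma_0=1$ and, for all $i$,

$$\sigma[s_i]+\sigma[v_i]\le1,\qquad\sigma[s_i]+\sigma[w_i^+]\le1,\qquad\sigma[w_i^-]\le\sigma[v_i].$$

By Lemma 3.1, the worst-case pairs are the images of the points of

$$T:=\{t\in P:\chi(t)\in\Sigma\}.$$

The set $T$ need not be closed. We pass to the closures of its nonempty pieces, as is done with best-reply regions in [19], and certify nonemptiness by the scaling device of [6]. Call $(\sigma,\zeta)$ a *pattern* if

$$\sigma\in\Sigma,\qquad\zeta\in K,\qquad\zeta\ge\sigma,\qquad\zeta\perp\mathbf 1-\sigma.\tag{7}$$

Put $P_\sigma:=\{t\in P:t\perp\mathbf 1-\sigma\}$.

**Lemma 3.2.** If $t\in T$, then $(\chi(t),\alpha t)$ is a pattern for all large $\alpha$. If $(\sigma,\zeta)$ is a pattern, then $\zeta/\zeta_0\in P_\sigma$, and $(1-\varepsilon)t+\varepsilon\zeta/\zeta_0\in T$ for all $t\in P_\sigma$ and $\varepsilon\in(0,1]$. Consequently,

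$$\varphi^*=\inf_T\Phi=\min_{(\sigma,\zeta)\text{ a pattern}}\ \inf_{P_\sigma}\Phi,\tag{8}$$

where an empty minimum is $+\infty$.

**Proof.** The first assertion is immediate. Conditions (7) give $\chi(\zeta)=\sigma$ and $\zeta_0\ge1$. Thus the stated convex combinations lie in $P$ and have indicator vector $\sigma$. Formula (8) follows from Lemma 3.1, the continuity of $\Phi$ and the finiteness of $\Sigma$. ∎

Next we linearize the objective and record whether its infimum is attained. The linearization of a quadratic objective at stationary points goes back to [7]. Consider the system

$$\begin{aligned}&(\sigma,\zeta)\text{ satisfies (7)},\qquad t\in P,\qquad t\perp\mathbf 1-\sigma,\\&Ct=E^\top\lambda+2\theta e_0+\mu,\qquad\mu\perp t,\\&C\zeta=E^\top\lambda'+\theta'e_0+\mu',\\&h\in\{0,1\},\qquad\pi\ge0,\qquad\pi\ge\sigma-h\mathbf 1,\qquad\mu\perp\pi,\qquad\mu'\perp\pi,\end{aligned}\tag{9}$$

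where $\lambda,\lambda',\theta,\theta',\mu,\mu'$ are free.

**Lemma 3.3.**

(a) System (9) is solvable if and only if $\varphi^*<+\infty$. Every solution has $\theta=\Phi(t)\ge\varphi^*$, and $\theta$ takes finitely many values.

(b) If $\varphi^*$ is finite, the least value of $\theta$ is $\varphi^*$.

(c) Every solution with $h=0$ has $\Phi(\zeta/\zeta_0)=\theta$. Conversely, if $t^*\in T$ and $\Phi(t^*)=\varphi^*$, there is a solution with $h=0$, $\theta=\varphi^*$ and $\zeta/\zeta_0=t^*$.

**Proof.** For any 0–1 vector $\sigma$, call $t\in P_\sigma$ *stationary on $\sigma$* if $Ct=E^\top\lambda+\beta e_0+\mu$ for some $\lambda,\beta$ and $\mu\perp\sigma$. In that case $t'^\top Ct=\beta$ for all $t'\in P_\sigma$. We use two facts.

First, if $t$ and $t'$ are both stationary on $\sigma$, then

$$t^\top Ct=t'^\top Ct=t^\top Ct'=t'^\top Ct',$$

so $\Phi(t)=\Phi(t')$.

Second, suppose that $t$ minimizes $\Phi$ among the points of $P$ with the same support. These points form a relatively open subset of the affine space $\{t':Et'=0,\ t'_0=1,\ t'\perp\mathbf 1-\chi(t)\}$. By the Lagrange multiplier rule, $t$ is stationary on $\chi(t)$.

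(a) Multiplying the second line of (9) by $t$ gives $\theta=\Phi(t)$, and (8) gives $\Phi(t)\ge\varphi^*$. By the first fact, $\theta$ is determined by $\chi(t)$.

If $\varphi^*<+\infty$, choose a pattern and a vertex $t$ of $P_\sigma$. No other point of $P$ has the same support, so the second fact supplies $\lambda,\theta,\mu$. Complete the solution with $h=1$, $\pi=0$, $\lambda'=0$, $\theta'=0$ and $\mu'=C\zeta$.

(b) By (8) and Lemma 2.1, there are a pattern and a minimizer $t$ of $\Phi$ on $P_\sigma$ with $\Phi(t)=\varphi^*$. The second fact applies, and we complete the solution as in (a).

(c) If $h=0$, then $\mu\perp\sigma$ and $\mu'\perp\sigma$. Thus $t$ and $\zeta/\zeta_0$ are stationary on $\sigma$, and the first fact applies.

Conversely, all points of $P$ with the support of $t^*$ lie in $T$. The second fact gives multipliers $\lambda,\theta,\mu$ for $t=t^*$. Take $\sigma=\pi=\chi(t^*)$, $h=0$, and $(\zeta,\lambda',\theta',\mu')=\alpha(t^*,\lambda,2\theta,\mu)$ with $\alpha$ large. ∎

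Hu, Mitchell and Pang [11] showed that unboundedness of a quadratic program can be detected through linear complementarity constraints. We need a version that also selects the piece $P_\sigma$. The following system shares no variables with (9):

$$\begin{aligned}&(\tilde\sigma,\tilde\zeta)\text{ satisfies (7)},\qquad r,\tilde t\in K,\qquad r_0=0,\qquad r\le\tilde t,\qquad\tilde t\perp\mathbf 1-\tilde\sigma,\\&Cr+\xi\le E^\top\tilde\lambda+\nu,\qquad\nu\ge0,\qquad\nu\perp\tilde t,\\&0\le\xi\le\tilde t,\qquad k=\mathbf 1^\top\xi,\qquad k\in\{0,1\}.\end{aligned}\tag{10}$$

**Lemma 3.4.** System (10) is solvable if and only if $\varphi^*<+\infty$. It has a solution with $k=1$ if and only if $\varphi^*=-\infty$.

**Proof.** Any pattern gives a solution in which all other variables vanish. Together with (8), this proves the first assertion.

Suppose that $k=1$. Multiplying the inequality for $Cr$ by $r$ and by $\tilde t$ gives

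$$r^\top Cr\le0,\qquad\tilde t^\top Cr\le-\xi^\top\tilde t\le-\xi^\top\xi<0.$$

For large $\alpha$, the point $t=(\tilde\zeta+\alpha\tilde t)/(\tilde\zeta_0+\alpha\tilde t_0)$ satisfies $t^\top Cr<0$. The half-line $\{t+\beta r:\beta\ge0\}$ lies in $T$, and $\Phi$ tends to $-\infty$ along it.

Conversely, let $\varphi^*=-\infty$. By (8), $\Phi$ is unbounded below on $P_{\tilde\sigma}$ for some pattern $(\tilde\sigma,\tilde\zeta)$. The recession cone of $P_{\tilde\sigma}$ is $N=\{r\in K:r_0=0,\ r\perp\mathbf 1-\tilde\sigma\}$.

*Case 1: $r^\top Cr<0$ for some $r\in N$.* Choose $r$ to minimize $r^\top Cr$ on the compact set $\{r\in N:\mathbf 1^\top r=1\}$, and let $-\beta<0$ be the minimum. The multiplier rule gives

$$Cr=E^\top\tilde\lambda-\beta\mathbf 1+\mu,\qquad\mu\perp r,$$

where the coefficient of $\mathbf 1$ is identified by multiplying by $r$. Put $\tilde t=r$ and $\xi=\min\{1,\beta\}r$. Note that $\xi\le\beta\mathbf 1$.

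*Case 2: $r^\top Cr\ge0$ on $N$.* Lemma 2.1 gives $r\in N$ such that $r^\top Cr=0$ and $t^\top Cr<0$ for some $t\in P_{\tilde\sigma}$. Since $r$ minimizes the quadratic form on the cone $N$, we have $r'^\top Cr\ge0$ for all $r'\in N$. Hence the linear program $\min\{t^\top Cr:t\in P_{\tilde\sigma}\}$ has a solution $t$, with value $-\beta<0$. By duality,

$$Cr=E^\top\tilde\lambda-\beta e_0+\mu,\qquad\mu\perp t,\qquad\mu_i\ge0\text{ whenever }\tilde\sigma_i=1.$$

Multiplying by $r$ gives $\mu^\top r=0$, and hence $\mu\perp r$. Put $\tilde t=t+r$ and $\xi=\min\{1,\beta\}e_0$.

In both cases, let $\nu$ be the positive part of $\mu$. Dividing $(r,\tilde t,\xi,\tilde\lambda,\nu)$ by $\mathbf 1^\top\xi>0$ gives a solution of (10) with $k=1$. ∎

Finally, write (9) and (10) together in standard form. Split the free variables, and impose each orthogonality condition on both parts. Replace each binary variable $\beta$ by $\beta,\bar\beta\ge0$ with $\beta+\bar\beta=1$ and $\beta\bar\beta=0$. Add slacks and a coordinate $z_0=1$ for the constant terms. With $\ell(z):=\theta-k$, we obtain

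$$\operatorname{lexmin}\ (\ell(z),h(z))\quad\text{s.t. }z\in Z^c,\tag{11}$$

where

$$Z:=\{z\ge0:Mz=0,\ z_0=1\},\qquad Z^c:=\{z\in Z:z_iz_j=0\text{ for all }(i,j)\in J\}$$

for a matrix $M$ and a set $J$ of index pairs. Here lexmin means that $\ell$ is minimized first and that ties are broken by minimizing $h$.

## 4. Reduction of (11) to a single disjoint bilinear programming problem

Up to and including Theorem 4.1, we consider any problem of the form (11) with the following property.

**(B)** The linear function $\ell$ is bounded below on $Z^c$. The function $h$ is a coordinate of $z$, with $h\le1$ on $Z$ and $h\in\{0,1\}$ on $Z^c$.

An ordinary linear program with complementarity constraints corresponds to a coordinate $h$ fixed at zero. Define

$$g(z):=\sum_{(i,j)\in J}\min\{z_i,z_j\},\qquad\bar g(z):=\min\{g(z),1\}.$$

These functions are concave and nondecreasing. On $Z$ they are nonnegative and vanish exactly on $Z^c$. Further, put

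$$\begin{aligned}\mathcal K&:=\{(p,q)\ge0:Mp=0,\ Mq=0,\ p_0=q_0\},\\\Omega_1&:=\{(p,q,a):(p,q)\in\mathcal K,\ 0\le a\le q,\ a\le\mathbf 1\},\\\Omega_2&:=\{(\bar p,\bar q,\bar\rho):(\bar p,\bar q)\in\mathcal K,\ \bar\rho\ge0,\ \ell(\bar p-\bar q)+\bar\rho=1\}.\end{aligned}$$

For $z\in Z$, $\omega_1=(p,q,a)\in\Omega_1$, $\omega_2\in\Omega_2$ and $\gamma,\tau\ge0$, consider three linear programs:

$$\begin{aligned}L(z):=\max\{&\ell(z'):z'\in Z,\ z'\le z\},\\[3pt]\Gamma(\omega_1,\gamma):=\min\{&p'_0+\rho':(p',q')\in\mathcal K,\ p'\le p,\ a-\gamma\mathbf 1\le q'\le q,\\&\rho'\ge\ell(p'-q'),\ \rho'\ge0\},\\[3pt]\Delta(\omega_2,\tau):=\max\{&\ell(p''-q'')+\rho'':(p'',q'')\in\mathcal K,\ 0\le(p'',q'',\rho'')\le\omega_2,\\&2(\mathbf 1^\top p''+\mathbf 1^\top q''+\rho'')\le\tau\}.\end{aligned}$$

Each is feasible and has a finite value. The first removes the effect of recession directions of $Z$. The second generates a large weight for complementarity, and the third a small weight for breaking ties.

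For $\omega=(z,\omega_1,\omega_2)\in\Omega:=Z\times\Omega_1\times\Omega_2$, let

$$\Theta(\omega):=L(z)-\Gamma(\omega_1,g(z))+\Delta(\omega_2,h(z)).\tag{12}$$

Since $\Gamma$ is nonincreasing in $\gamma$, the number $\Theta(\omega)$ is the value of one linear program. This program maximizes

$$\ell(z')-p'_0-\rho'+\ell(p''-q'')+\rho''$$

subject to the constraints of the three programs above, with $\tau=h(z)$ and with $\gamma$ now a variable satisfying

$$\gamma=\sum_{(i,j)\in J}\gamma_{ij},\qquad0\le\gamma_{ij}\le z_i,\qquad\gamma_{ij}\le z_j.$$

The vector $\omega$ occurs only in the right-hand sides. Writing $z'_0=1$ as $z'_0=z_0$, and each equation as two inequalities, we obtain

$$\Theta(\omega)=\max\{\kappa^\top\omega':\mathbf A\omega'\le\mathbf B\omega,\ \omega'\ge0\}.\tag{13}$$

Here $\mathbf B$ has entries $0,\pm1$. Up to sign, the entries of $\mathbf A$ and $\kappa$ are 0, 1, 2 or coefficients of $M$ and $\ell$. Our disjoint bilinear programming problem is

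$$\min_{\omega,u}\ u^\top\mathbf B\omega\quad\text{s.t. }\omega\in\Omega,\quad u\in U:=\{u\ge0:\mathbf A^\top u\ge\kappa\}.\tag{14}$$

By duality, its minimum over $u$ for fixed $\omega\in\Omega$ is attained and equals $\Theta(\omega)$.

In the next three lemmas, (B) holds and $Z\ne\varnothing$. We use the following property of vertices:

**(V)** If $z\in V(Z)$, $Mp=0$ and $\operatorname{supp}p\subseteq\operatorname{supp}z$, then $p=p_0z$.

Indeed, both points $z\pm\varepsilon(p-p_0z)$ lie in $Z$ for small $\varepsilon>0$.

**Lemma 4.1.** For every $z\in Z$ there is $z'\in\operatorname{conv}V(Z)$ with $z'\le z$, and hence $L(z)\ge\ell(z')$. If $z\in Z^c$, then $L(z)=\ell(z)$.

**Proof.** The polyhedron $Z$ is the sum of $\operatorname{conv}V(Z)$ and a recession cone contained in the nonnegative orthant. This gives the first assertion.

Let $z\in Z^c$, $z'\in Z$ and $z'\le z$. For $\alpha\ge0$, the point $z+\alpha(z-z')$ lies in $Z$ and has the support of $z$, so it lies in $Z^c$. By (B), $\ell(z-z')\ge0$. ∎

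**Lemma 4.2.** The maximum $\Gamma^*:=\max_{\Omega_1}\Gamma(\cdot,0)$ exists, and the following hold.

(a) $\Gamma(\omega_1,\gamma)\le\Gamma^*(1-\min\{\gamma,1\})$ for all $\omega_1\in\Omega_1$ and $\gamma\ge0$.

(b) If $z^*,z\in V(Z)$ and $z_j>0$, then $\Gamma^*z_j\ge1+\max\{0,\ell(z^*-z)\}$. In particular, $\Gamma^*\ge1$.

**Proof.** Let $r^1,\dots,r^I$ generate the polyhedral cone $\mathcal K$, scaled so that all their nonzero entries are at least 1. Given $(p,q,a)\in\Omega_1$, write $(p,q)=\sum_i\alpha_ir^i$ with $\alpha_i\ge0$, and put

$$(p',q')=\sum_i\min\{\alpha_i,1\}\,r^i.$$

Then $(p',q')\le(p,q)$. Each coordinate of $q'$ either equals that of $q$ or is at least 1, so $q'\ge a$. Also $0\le(p',q')\le\sum_ir^i$. Therefore $\Gamma(\cdot,0)$ is bounded above on $\Omega_1$.

By duality, $\Gamma(\cdot,0)$ is the maximum of finitely many linear functions on $\Omega_1$. Each of them is bounded above on this polyhedron and attains its maximum. Thus $\Gamma^*$ exists.

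(a) Take an optimal solution for $\gamma=0$ and multiply it by $1-\min\{\gamma,1\}$. Since $0\le a\le\mathbf 1$, the result is feasible for $\gamma$.

(b) Take $\omega_1=(z^*/z_j,\ z/z_j,\ e_j)\in\Omega_1$. By (V), every feasible $(p',q')$ for $\Gamma(\omega_1,0)$ equals $p'_0(z^*,z)$. The constraint $q'_j\ge1$ gives $p'_0\ge1/z_j$. Hence

$$\Gamma^*\ge\Gamma(\omega_1,0)\ge\frac{1+\max\{0,\ell(z^*-z)\}}{z_j}.$$

Taking $j=0$ gives $\Gamma^*\ge1$. ∎

The number $\Gamma^*$ is a condition measure of the same kind as Hoffman constants and circuit imbalances [9,4]. It is not a coefficient of (14) and need not be known.

**Lemma 4.3.** The minimum $\Delta^*:=\min_{\Omega_2}\Delta(\cdot,1)$ exists, $0<\Delta^*\le\frac12$, and the following hold.

(a) $\Delta(\omega_2,0)=0$ and $\Delta(\omega_2,\tau)\ge\tau\Delta^*$ for all $\omega_2\in\Omega_2$ and $\tau\in[0,1]$.

(b) The solutions of (11) are exactly the minimizers of $\ell+\Delta^*h$ on $Z^c$.

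**Proof.** A small positive multiple of $\omega_2$ is feasible for $\Delta(\omega_2,1)$, so this value is positive. By duality, $\Delta(\cdot,1)$ is the minimum of finitely many affine functions on $\Omega_2$. Each is bounded below there, so $\Delta^*$ is attained and is positive. The choice $\omega_2=(0,0,1)$ gives $\Delta^*\le\frac12$.

(a) For $\tau=0$, only the zero vector is feasible. For the inequality, multiply an optimal solution for $\Delta(\omega_2,1)$ by $\tau$.

(b) Suppose that $z,z'\in V(Z)$ and $d:=\ell(z-z')>0$. Take $\omega_2=(z/d,z'/d,0)$. By (V), every feasible point for $\Delta(\omega_2,1)$ has the form $(\alpha z,\alpha z',0)$. Since $z_0=z'_0=1$, we have $4\alpha\le1$. Hence $\Delta^*\le d/4<d$.

We may assume $Z^c\neq\varnothing$. For $i=0,1$, let $\ell_i$ be the infimum of $\ell$ on $Z^c\cap\{h=i\}$. By (B), this set is a finite union of faces of $Z$, so $\ell_i$ is either $+\infty$ or attained at a vertex of $Z$. If $\ell_0\le\ell_1$, then $\ell_0<\ell_1+\Delta^*$. If $\ell_1<\ell_0$, the preceding paragraph gives $\ell_1+\Delta^*<\ell_0$. This proves (b). ∎

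**Theorem 4.1.** Let (B) hold. Problem (14) is feasible if and only if $Z\ne\varnothing$, and then it has an optimal solution. If $Z^c\ne\varnothing$, the $z$-components of its optimal solutions are exactly the solutions of (11).

**Proof.** The sets $\Omega_1,\Omega_2$ are nonempty. If $Z\ne\varnothing$, duality in (13) gives $U\ne\varnothing$. The three lemmas give $\Theta\ge\min_{V(Z)}\ell-\Gamma^*$ on $\Omega$, so (14) has a solution by Lemma 2.1.

Suppose that $Z^c\ne\varnothing$. The minimum $\ell^*$ of $\ell+\Delta^*h$ on $Z^c$ is attained at a vertex $z^*$ of $Z$. Consider the concave function

$$\psi(z):=\ell(z)+\Delta^*h(z)+(\Gamma^*-\tfrac12)\bar g(z).$$

At a vertex belonging to $Z^c$, we have $\psi\ge\ell^*$. At any other vertex $z$, there is an index $j$ with $0<z_j\le\bar g(z)$. Indeed, take $j=0$ if $g(z)\ge1$, and otherwise take a coordinate equal to a positive term of $g(z)$. Lemma 4.2(b) gives

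$$\psi(z)\ge\ell(z)+\Gamma^*z_j-\tfrac12\ge\ell(z^*)+\tfrac12\ge\ell^*.$$

By concavity, $\psi\ge\ell^*$ on $\operatorname{conv}V(Z)$.

Now let $\omega=(z,\omega_1,\omega_2)\in\Omega$, and choose $z'\le z$ as in Lemma 4.1. Lemmas 4.2(a) and 4.3(a), with the monotonicity of $h$ and $\bar g$, give

$$\begin{aligned}\Theta(\omega)&\ge\ell(z')+\Delta^*h(z)+\Gamma^*\bar g(z)-\Gamma^*\\&\ge\psi(z')-\Gamma^*+\tfrac12\bar g(z)\ \ge\ \ell^*-\Gamma^*+\tfrac12\bar g(z).\end{aligned}\tag{15}$$

On the other hand, for $z\in Z^c$ we have $L(z)=\ell(z)$, $g(z)=0$ and $h(z)\in\{0,1\}$. Therefore

$$\min_{\omega_1,\omega_2}\Theta(z,\omega_1,\omega_2)=\ell(z)+\Delta^*h(z)-\Gamma^*.\tag{16}$$

It follows that the optimal value of (14) is $\ell^*-\Gamma^*$. By (15), every optimal solution has $z\in Z^c$. Equation (16) and Lemma 4.3(b) finish the proof. ∎

We return to the WQBP problem. From a point $z\in Z^c$, read off the variables $\theta,h,t,\zeta$ of (9) and $k$ of (10), and put

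$$(\bar x,\bar y):=(x(t),y(t)),\qquad(\hat x,\hat y):=(x(\zeta),y(\zeta))/\zeta_0.$$

**Theorem 4.2.** Let (C) hold, and construct (14) from (9) and (10). This program has $O(n+m+l)$ variables and constraints. Up to sign, each of its coefficients is 0, 1, 2 or an entry of the data of (2)–(3).

If (14) is infeasible, then $\varphi^*=+\infty$. Otherwise it has an optimal solution, and the following statements hold for every optimal solution.

1) If $g(z)>0$, then $\varphi^*=+\infty$.

2) If $g(z)=0$ and $k=1$, then $\varphi^*=-\infty$.

3) If $g(z)=k=h=0$, then $\varphi^*=\theta$ and $(\hat x,\hat y)$ is a pessimistic solution.

4) If $g(z)=k=0$ and $h=1$, then $\varphi^*=\theta$ and no pessimistic solution exists.

Every pessimistic solution arises as in 3) from some optimal solution. In cases 3) and 4), the points

$$(x_\varepsilon,y_\varepsilon):=(1-\varepsilon)(\bar x,\bar y)+\varepsilon(\hat x,\hat y),\qquad0<\varepsilon\le1,$$

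are worst-case pairs, and $\varphi(x_\varepsilon)=\varphi^*+O(\varepsilon)$.

**Proof.** Each step of the construction uses a fixed number of copies of the preceding variables, matrices and transposed matrices. All new coefficients are $0,\pm1$ or $\pm2$, and $|J|=O(n+m+l)$. This proves the assertions on size and coefficients.

By Lemmas 3.3(a) and 3.4, $Z^c\ne\varnothing$ if and only if $\varphi^*<+\infty$. Moreover, $\ell=\theta-k$ takes finitely many values on $Z^c$. The encoding of the binary variable $h$ gives the rest of (B), so Theorem 4.1 applies. If (14) is infeasible, or has an optimal solution with $g(z)>0$, then $Z^c=\varnothing$ and $\varphi^*=+\infty$.

If $g(z)=0$, then $z$ solves (11). Systems (9) and (10) share no variables. Hence $k$ is as large as possible, $\theta$ is as small as possible, and $h$ is as small as possible given $\theta$. By Lemma 3.4, $k=1$ exactly when $\varphi^*=-\infty$. If $k=0$, then $\theta=\varphi^*$ by Lemma 3.3(b).

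In this last case, recall that $\zeta/\zeta_0\in T$. Lemmas 3.1 and 3.3(c) show that $h=0$ exactly when a pessimistic solution exists. They also show that $(\hat x,\hat y)$ then ranges over all pessimistic solutions as $z$ ranges over the solutions of (11).

Finally, $(x_\varepsilon,y_\varepsilon)$ is a worst-case pair by Lemma 3.2. Thus, on $(0,1]$, $\varphi(x_\varepsilon)=F(x_\varepsilon,y_\varepsilon)$ is a polynomial in $\varepsilon$ whose constant term is $\Phi(t)=\varphi^*$. ∎

**Remark 4.1.** The infimum is read from the variable $\theta$, since the optimal value of (14) contains the offset in (16). Also, an optimal solution of (14) may have large entries even though its coefficients are copied from the data.

## 5. Limits of the reduction

Let $F_0(x,y)$ and $f_0(x,y)$ be polynomials with rational coefficients. Define $\mathcal F(F_0,f_0)$ to be the family of weak bilevel problems obtained as follows.

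- Both players may have additional variables.
- The constraints have the form in Section 2.2, are rational, and satisfy (A1) and (A2).
- The objectives are $F_0+F_1$ and $f_0+f_1$, where $F_1,f_1$ are rational polynomials of degree at most two that are affine in the follower's variables.

**Theorem 5.1.** The following statements are equivalent.

(a) $F_0$ has degree at most two, $\nabla_yf_0$ is affine in $(x,y)$, and the matrices $H=\nabla^2_{yy}f_0$ and $G=\nabla^2_{yy}F_0$ satisfy (C).

(b) Every problem in $\mathcal F(F_0,f_0)$ has a minimizing sequence of leader decisions that converges to a rational point.

If (a) holds, Theorem 4.2 applies to the whole family. If (a) fails, the family contains a problem whose minimizing sequences all converge to one irrational point.

**Proof.** Suppose that (a) holds. Constants in $F_0$, and terms of $f_0$ that depend only on $x$, can be discarded. The additional variables extend $H$ and $G$ by zero blocks, which preserves (C). Thus Theorem 4.2 applies, and $\varphi^*$ is finite by (A1) and (A2).

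A solvable rational problem of the form (1) has a rational optimal solution. Indeed, with one block fixed, the optimal choices of the other form a face of a rational polyhedron, so the two blocks can be made rational in turn. Hence $\bar x$ can be taken rational, and $x_\varepsilon\to\bar x$ proves (b).

For the converse we use the following observation.

**(I)** If a rational polynomial $W$ of degree $d\ge2$ is strictly monotone on a nondegenerate interval, then $W(\xi^*)$ is rational at some irrational interior point $\xi^*$.

To see this, take a large prime $p$ that divides neither a denominator of a coefficient of $W$ nor the numerator of its leading coefficient. The image of the interior of the interval contains a fraction $j/p$ with $p\nmid j$. At a rational point, the $p$-adic valuation of $W$ is nonnegative or at most $-d$. So the preimage of $j/p$ is irrational.

Suppose now that (a) fails. In each case below we add a leader variable $\xi$ that determines $x$, and we show that all minimizing sequences have the same irrational limit $\xi^*$.

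*Case 1: $\deg F_0\ge3$.* Choose a rational vector $r$ at which the leading homogeneous part of $F_0$ is nonzero. Impose $(x,y)=\xi r$ and $\xi\in[0,1]$. For large rational $\alpha$, the derivative $W$ of $F_0(\xi r)+\alpha\xi^2$ is strictly increasing on $[0,1]$ and has degree at least two. Choose $\xi^*$ by (I), and put $F_1=\alpha\xi^2-W(\xi^*)\xi$. Then $\varphi$ is a strictly convex polynomial on $[0,1]$ with minimizer $\xi^*$.

*Case 2: some $\partial f_0/\partial y_j$ has degree at least two.* Choose a rational $r=(r_x,r_y)$ at which the leading homogeneous part of this derivative is nonzero. Require also that $\partial^2f_0/\partial y_j^2$ be nonzero at $r$, unless it vanishes identically. Add a follower variable $\tau$ and impose

$$x=\xi r_x,\qquad y=\xi r_y+\tau e_j,\qquad\xi\in I,\qquad0\le\tau\le\delta.$$

Write $\tilde f(\xi,\tau)$ and $\tilde F(\xi,\tau)$ for the restrictions of $f_0$ and $F_0$. The polynomial $W_0(\xi)=\partial_\tau\tilde f(\xi,0)$ has degree at least two. Choose a compact interval $I$ with distinct rational endpoints, and a rational $\delta>0$, so that $W_0'$ has no zero on $I$ and one of the following holds on $I\times[0,\delta]$.

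- $\partial_\tau^2\tilde f>0$. In this case put $W=W_0$.
- $\partial_\tau^2\tilde f\le0$. In this case put $W(\xi)=(\tilde f(\xi,\delta)-\tilde f(\xi,0))/\delta$.

In the second case, the coefficients of $W$ tend to those of $W_0$ as $\delta\to0$. We may therefore assume in both cases that $\deg W\ge2$ and that $W'$ has no zero on $I$. After changing the signs of $\xi$, $r$ and $I$ if necessary, $W'<0$ on $I$. Choose $\xi^*$ by (I), and put $f_1=-W(\xi^*)\tau$.

For $\xi<\xi^*$, the follower's only response is $\tau=0$. For $\xi>\xi^*$, his only response in the concave case is $\delta$. In the convex case, it is $\delta$ or satisfies $\partial_\tau\tilde f(\xi,\tau)=W(\xi^*)$. The latter equation implies

$$\tau\max\partial_\tau^2\tilde f\ \ge\ W(\xi^*)-W(\xi)\ \ge\ (\xi-\xi^*)\min_I|W'|.$$

Thus there is $c_0>0$ such that every response to $\xi\ge\xi^*$ satisfies $\tau\ge c_0(\xi-\xi^*)$.

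Let $\Lambda$ be a rational bound on the absolute values of both partial derivatives of $\tilde F$ on $I\times[0,\delta]$. Put $F_1=-(\Lambda+1)\xi+\Lambda'\tau$, where $\Lambda'$ is rational and $(\Lambda'-\Lambda)c_0\ge2\Lambda+2$. With $v^*=\tilde F(\xi^*,0)-(\Lambda+1)\xi^*$, we obtain

$$\varphi(\xi)\ge v^*+|\xi-\xi^*|\ \text{ on }I,\qquad\lim_{\xi\uparrow\xi^*}\varphi(\xi)=v^*.$$

Hence every minimizing sequence converges to $\xi^*$.

In the remaining two cases, the degree conditions in (a) hold and (C) fails. For a rational vector $r$, add follower variables $\tau,s$ and impose

$$x=0,\quad2\le\xi\le3,\quad y=\tau r,\quad0\le\tau\le\xi,\quad\max\{2\tau,3\tau-1\}\le s\le8.$$

The function $\tau^2-\max\{2\tau,3\tau-1\}$ is strictly convex on $[0,1]$ and on $[1,\xi]$. Its values at $0,1,\xi$ are $0,-1,\xi^2-3\xi+1$. Put $\xi^*=(3+\sqrt5)/2$. Then $\tau^2-s$ is maximized only at $\tau=0$ if $\xi<\xi^*$, only at $\tau=\xi$ if $\xi>\xi^*$, and at these two points if $\xi=\xi^*$.

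*Case 3: $H$ is not positive semidefinite.* Choose $r$ with $r^\top Hr=-2\alpha<0$. Choose $f_1,F_1$ so that, on the feasible set, the follower minimizes $\alpha(s-\tau^2)$ and the leader's objective is

$$\tfrac12(r^\top Gr)\tau(\tau-\xi)+\tau-\xi.$$

Then $\varphi(\xi)=-\xi$ for $\xi<\xi^*$, and $\varphi(\xi)=0$ otherwise.

*Case 4: $G$ is not negative semidefinite on $\ker H$.* This kernel is a rational subspace, so we can choose $r$ with $Hr=0$ and $r^\top Gr=2\alpha>0$. Make the follower's objective zero on the feasible set, and the leader's objective $\alpha(\tau^2-s-\xi)$. Then

$$\varphi(\xi)=\alpha\big(\max\{0,\xi^2-3\xi+1\}-\xi\big),$$

which decreases strictly up to $\xi^*$ and increases strictly afterwards.

In Cases 3 and 4, too, every minimizing sequence converges to $\xi^*$. ∎

Consider a reduction that solves finitely many rational disjoint bilinear or linear programs, accepts any of their optimal solutions, and computes its answer by rational operations. Its answer can always be made rational. When (a) fails, it therefore cannot return a solution, or even the limit of a minimizing sequence, for every member of the family. Individual members may of course still be reducible.

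Linearity of the constraints is also needed. Let $x\in[1,2]$ and $F=x+y$, and let the follower minimize $y\in[0,2]$ subject to $xy\ge2$. The only solution has $x=\sqrt2$.

## 6. A case-based example and analysis

### 6.1 An example

We consider a model with two tasks and substitutable efforts, in the spirit of [10]. The principal offers a piece rate $x\in[0,6]$ for the first task. The second task gives the agent a private benefit of 3 per unit. The agent solves

$$\max_{y\ge0}\ xy_1+3y_2-\tfrac12(y_1+y_2)^2.$$

The principal's profit is $(5-x)y_1+\alpha y_2$, where $\alpha$ is her revenue per unit of the second task. She maximizes the profit that she can guarantee.

After changing signs, this is a WQBP problem with $G=0$ and $H=\mathbf 1\mathbf 1^\top$, so (C) holds. The wage term $xy_1$, the quadratic cost and the unbounded effort set each place it outside the scope of [23].

### 6.2 Results analysis

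The agent chooses $(0,3)$ if $x<3$ and $(x,0)$ if $x>3$. If $x=3$, every $y\ge0$ with $y_1+y_2=3$ is optimal. The guaranteed profit is therefore

$$-\varphi(x)=\begin{cases}3\alpha,&x<3,\\3\min\{2,\alpha\},&x=3,\\(5-x)x,&x>3.\end{cases}$$

For $\alpha=1$, its supremum is 6 and is not attained. The optimistic contract $x=3$ guarantees only 3. By Theorem 4.2, every optimal solution of (14) has $k=0$, $h=1$ and $\theta=-6$. It also has $\bar x=3$ and $\hat x>3$, because $\varphi(x_\varepsilon)\to-6$. The bilinear program thus identifies both the limiting contract and the side from which to approach it.

For $\alpha=3$, the best guaranteed profit is 9, and the optimal contracts form the nonclosed set $[0,3)$. Every optimal solution of (14) has $k=h=0$ and $\theta=-9$. The ratios $\hat x=x(\zeta)/\zeta_0$ range over exactly this set.

## 7. Conclusions and further study

Under assumption (C), a linearly constrained weak quadratic bilevel problem is resolved by one disjoint bilinear program whose coefficients are small integers or are copied, up to sign, from the data. The program decides infeasibility, unboundedness and attainment. When the infimum is finite, it returns a pessimistic solution or a minimizing segment. Within the families of Section 5, the degree conditions and (C) cannot be weakened.

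The equivalence concerns global solutions. The relation between local solutions of (2) and (14), and the numerical behavior of (14), remain to be studied.
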